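# RIGIDITY OF THE DYADIC SCALES IN SMOOTHNESS ESTIMATION BY SPLINE WAVELETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q_h$ be the detail projection at scale $h$ for splines of degree $p\ge1$. Along $h_k=2^{-k}$, the decay of $\|Q_{h_k}f\|_2$ determines the smoothness parameter $s^*(f)$ whenever $0<s^*(f)<p+1/2$. Meller and Jarzębkowska [Appl. Math. (Warsaw) 40 (2013)] showed that for $p=1$ and step functions any sequence of scales will do. We prove that, among sequences with $h_{k+1}\le h_k/2$, only those with $h_{k+1}=h_k/2$ eventually determine $s^*$ throughout this range. If $\inf_k h_k/h_{k+1}>2$, then for every $0<s\le p-1/2$ there is a positive continuous density with $s^*(f)=s$ and $Q_{h_k}f=0$ for all $k$. In contrast, every sequence with bounded ratios determines $s^*$ in an interval just below $p+1$.

*Mathematics Subject Classification*: 42C40, 41A15, 62G05.

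*Key words and phrases*: smoothness parameter, Besov spaces, spline wavelets, non-dyadic dilations.

## 1. Introduction

**Definition 1.1.** The *smoothness parameter* of $f\in L^2(\mathbb R)$ is
$$s^*(f)=\sup\{s>0: f\in B^s_{2,\infty}(\mathbb R)\},\qquad \sup\emptyset=0.$$

The Sobolev spaces $H^s$ give the same supremum, since $H^s\subset B^s_{2,\infty}\subset H^t$ for $t<s$.

Fix an integer $p\ge1$. Let $V_h$ be the space of square integrable $C^{p-1}$ splines of degree $p$ with knots $h\mathbb Z$, and let $P_h$ be the orthogonal projection onto $V_h$, with kernel $K_h$. Then $Q_h=P_{h/2}-P_h$ projects onto $W_h=V_{h/2}\ominus V_h$. The space $W_1$ is spanned by the translates of the Battle–Lemarié wavelet, and for $p=1$ also by those of the Franklin–Strömberg wavelet.

For $0<s<p+1/2$, a function $f\in L^2$ lies in $B^s_{2,\infty}$ exactly when $\sup_{k\ge0}2^{ks}\|Q_{2^{-k}}f\|_2<\infty$ (see [C] and [MJ, (1.4)]). Hence, with $\log_h0=+\infty$, the formula
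$$s^*(f)=\liminf_{k\to\infty}\log_{h_k}\|Q_{h_k}f\|_2 \tag{1.1}$$
holds for $h_k=2^{-k}$ and $0<s^*(f)<p+1/2$. Given an i.i.d. sample $X_1,X_2,\dots$ with density $f$, its empirical counterpart in [MJ] is
$$\hat s_k=\log_{h_k}\|f_{h_k/2,n(h_k/2)}-f_{h_k,n(h_k)}\|_2,\qquad f_{h,n}=\frac1n\sum_{i=1}^nK_h(\cdot,X_i), \tag{1.2}$$
where $n(h)\asymp h^{-2(p+1)}$.

Estimators of this kind were studied on dyadic scales in [DKW] for the Haar basis, and in [DC], [CDW] for compactly supported wavelets. Meller and Jarzębkowska allowed arbitrary scales. For a general density, their Theorem 2.2 uses a sequence that depends on $f$. For $p=1$ and a step density with finitely many jumps, their Theorem 2.6 gives (1.1), with a true limit, along every sequence $h_k\to0$. Their Corollary 2.7 then gives consistency whenever $h_k=O(2^{-k})$. We ask how much of this freedom survives beyond step functions. Among the geometric sequences $h_k=a^{-k}$, $a\ge2$, which that corollary admits, we find that only $a=2$ survives.

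Failure is obvious for $a=4$, where half the levels of an orthonormal basis are skipped. For $a=2.001$, however, the spline spaces are not nested. Nor is any frequency band missed, since the Fourier transform of the wavelet has only isolated zeros. Counting coefficients does not decide the matter either. Although there is a critical density for the wavelets attached to Bergman spaces [S], there is none in general [K]. For instance, the Meyer basis remains a Riesz basis when its translation step is slightly increased (Daubechies and Tchamitchian; see [D], [B]). The perturbation theorems for dilations that we know of keep the centres of the wavelets nearly fixed [CS] or concern band-limited wavelets [Z].

## 2. Main results

The proofs are given in Section 4. We call $f\in L^2(\mathbb R)$ *invisible* along $(h_k)_{k\ge1}$ if $Q_{h_k}f=0$ for all $k$.

**Theorem 2.1.** *Let $p\ge1$ and $0<h_{k+1}\le h_k/2$ for all $k$. The following are equivalent:*

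(i) *$h_{k+1}=h_k/2$ for all sufficiently large $k$;*

(ii) *formula (1.1) holds for every $f\in L^2(\mathbb R)$ with $0<s^*(f)<p+1/2$.*

*If* (i) *fails, then for every $s\in[1/2,\,p-1/2]$ there is a real invisible function with $s^*(f)=s$.*

The deviations from the ratio $2$ may tend to zero arbitrarily fast. When they stay away from zero, the examples can be taken to be densities.

**Theorem 2.2.** *Let $p\ge1$ and $\inf_k h_k/h_{k+1}>2$. For every $s\in(0,\,p-1/2]$ there is a bounded, continuous, strictly positive probability density $f$ that is invisible along $(h_k)$ and has $s^*(f)=s$.*

**Corollary 2.3.** *For this sequence and density, the estimator (1.2) satisfies*
$$\liminf_{k\to\infty}\hat s_k\ \ge\ p+1/2\ \ge\ s^*(f)+1\qquad a.s.$$

In particular, let $p=1$ and $h_k=a^{-k}$ with any $a>2$. The estimator tends to $1/2$ for every step density with finitely many jumps. Yet there is a density of the same smoothness $1/2$ for which it has, almost surely, no limit point below $3/2$.

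Both theorems come from one inequality. Put $m=p+1$, $h_0=3h_1$, and for $k\ge0$,
$$\lambda_k=\frac{2\pi}{h_k},\quad \nu_k=\frac{\lambda_{k+1}}2,\quad \delta_k=\nu_k-\lambda_k\ge0,\quad Z_k=\{\xi:\tfrac23\lambda_k\le|\xi|<\tfrac23\lambda_{k+1}\}.$$
We use the unitary Fourier transform. If $w\in W_h$ and $\lambda=2\pi/h$, then $c(\xi)=\xi^m\hat w(\xi)$ is $2\lambda$-periodic, because $w\in V_{h/2}$. Periodising the condition $w\perp V_h$ gives
$$(cb_\lambda)(\xi+\lambda)=-(cb_\lambda)(\xi),\qquad b_\lambda(\xi)=\sum_{l\in\mathbb Z}(\xi+2l\lambda)^{-2m}.$$
Call the restriction of $c$ to $\{\operatorname{dist}(\xi,\lambda\mathbb Z)<\lambda/3\}$ its *upper part*, and the rest its *lower part*.

We add an upper part at scale $h_k$ to a lower part at scale $h_{k+1}$. With the index $k$ omitted, the sum has the form
$$g(\xi)=\sum_{j\text{ odd}}x(\xi-j\lambda)-\sum_{j\text{ even}}(rx)(\xi-j\lambda)+\sum_{l\in\mathbb Z}\sum_\pm y_\pm(\xi\mp\nu-4l\nu). \tag{2.1}$$
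Here $x\in L^2$ vanishes outside $[-\lambda/3,\lambda/3]$, the functions $y_\pm\in L^2$ vanish outside $[-\nu/3,\nu/3]$, and
$$r(u)=\frac{b_\lambda(\lambda+u)}{b_\lambda(u)},\qquad y_-(t)=-\frac{b_{2\nu}(\nu+t)}{b_{2\nu}(\nu-t)}\,y_+(t). \tag{2.2}$$
We call any such function a *block of index $k$*. Its *principal part*
$$G(\xi)=\sum_\pm\big[x(\xi\mp\lambda)+y_\pm(\xi\mp\nu)\big]$$
vanishes outside $Z_k$. For every finite sum $w=\sum_{k\ge1}w_k$ with $w_k\in W_{h_k}$, the function $\xi^m\hat w$ is a finite sum of blocks $g_k$, $k\ge0$.

Fix $\sigma\in[1/2,\,p-1/2]$ and put
$$N=m+\sigma,\qquad \|g\|_*^2=\int|g(\xi)|^2|\xi|^{-2N}\,d\xi .$$

**Proposition 2.4.** *Let $h_{k+1}\le h_k/2$ for all $k$. For every finite family of blocks $g_k$ of distinct indices $k$,*
$$\Big\|\sum_k(g_k-G_k)\Big\|_*\le0.98\,\Big(\sum_k\|G_k\|_*^2\Big)^{1/2}. \tag{2.3}$$
*Moreover, for all $j,k\ge0$,*
$$\|\mathbb 1_{Z_j}(g_k-G_k)\|_*\le C2^{-|j-k|/2}\|G_k\|_*. \tag{2.4}$$

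When the ratio is close to $2$, the two summands of a block can nearly cancel in $G$. The content of (2.3) is that they then nearly cancel at all other frequencies too. The next lemma shows that a ratio above $2$ leaves room in $Z_k$.

**Lemma 2.5.** *If $\delta_k>0$, there are functions $\kappa_{k,j}$, $1\le j\le J_k=\lceil\lambda_k\rceil$, whose Fourier transforms are smooth and have disjoint supports in $Z_k$, such that the functions $\xi^m\hat\kappa_{k,j}$ are unit vectors for $\|\cdot\|_*$, orthogonal in its inner product to all principal parts of index $k$. If $2<a\le h_k/h_{k+1}\le a^2$ for all $k$, they can be chosen so that*
$$\|\hat\kappa_{k,j}\|_2+\|\hat\kappa_{k,j}''\|_2\le C\lambda_k^{\sigma}, \tag{2.5}$$
*with $C$ independent of $k$ and $j$.*

## 3. Extensions

In [MJ] the scales are required to satisfy $Q_{h_k}f\ne0$. This does not exclude our examples. Let $f_0$ be a density whose Fourier transform is supported in $(-\pi/h_1,\pi/h_1)$. By (4.9) below, $\|Q_{h_k}f_0\|_2\asymp h_k^{p+1}$. If $f$ is as in Theorem 2.2, then $(f+f_0)/2$ has smoothness $s$ and satisfies this requirement, and the proof of Corollary 2.3 still applies to it.

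Some upper restriction on $s$ in Theorem 2.2 is necessary, and not merely the restriction $s<p+1$.

**Theorem 3.1.** *For each $p\ge1$ there is $c_p>0$ with the following property. If $h_k\downarrow0$ and $h_k/h_{k+1}\le\Lambda$ for all $k$, where $\Lambda\ge2$, then (1.1) holds for every $f\in L^2(\mathbb R)$ with*
$$p+1-\frac{c_p}{\log\Lambda}<s^*(f)<p+1 .$$

Thus for $h_k=a^{-k}$, $a>2$, formula (1.1) has counterexamples of every smoothness in $(0,p-1/2]$ and has none just below $p+1$. We do not locate the transition between these ranges. Theorems 2.1 and 2.2 make no assertion about ratios below $2$ or about the Haar case $p=0$.

## 4. Proofs

### 4.1. Proof of Proposition 2.4

Put $D=m-\sigma$. Then $0\le2D-3\le2N-5$. If $p=1$, then $(N,D)=(5/2,3/2)$; otherwise $N\ge7/2$. Let
$$\Theta(\zeta)=\sum_{l\in\mathbb Z}\Big(\frac{\zeta}{\zeta+4l}\Big)^{2m},\qquad \rho(z)=z^{2m}\,\frac{\Theta(2/(1+z))}{\Theta(2z/(1+z))}\quad(\tfrac12\le z\le2).$$
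Extend $\rho$ continuously to $(0,\infty)$ by constant multiples of $z^{2m}$. Then $\rho(1/z)=1/\rho(z)$, and (2.2) reads
$$y_-(t)=-\rho\Big(\frac{\nu-t}{\nu+t}\Big)y_+(t),\qquad|t|<\nu. \tag{4.1}$$
Finally, put $\beta(z)=z^{-N}\rho(z)$ and $\gamma=(1-\rho)/(1+\beta^2)$.

**Lemma 4.1.** *The function $\gamma$ decreases on $(0,\infty)$. On $(0,1]$, the function $z^{-1.35}(1-\gamma(z))$ is nondecreasing, and*
$$z^{2m}\le\rho(z)\le z^{3.85},\qquad z^D\le\beta(z)\le z^{1.35}.$$

*Proof.* For $0<\zeta\le4/3$ and $l\ne0$ we have $|\zeta/(\zeta+4l)|\le1/2$. Hence the positive terms of
$$\zeta\Theta'(\zeta)=\sum_{l\ne0}2m\Big(\frac{\zeta}{\zeta+4l}\Big)^{2m}\frac{4l}{\zeta+4l}$$
are largest for $m=2$, and
$$0\le\zeta\Theta'(\zeta)\le\zeta^4\sum_{l\ge1}16l\big[(4l-\tfrac43)^{-5}+(4l+\tfrac43)^{-5}\big]<0.1265\,\zeta^4 .$$
Let $\mu=z\rho'/\rho$. For $z=(1-\tau)/(1+\tau)$ with $|\tau|<1/3$, using $\Theta\ge1$, we get
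$$0\le2m-\mu=\frac{1-\tau^2}{2}\sum_\pm\frac{\Theta'(1\pm\tau)}{\Theta(1\pm\tau)}\le0.1265(1-\tau^2)(1+3\tau^2)<0.15 .$$
Outside $[1/2,2]$ we have $\mu=2m$. Integration from $z=1$ gives the bounds on $\rho$ and $\beta$. Next,
$$-z\gamma'=\frac1{1+\beta^2}\Big[\mu\rho+2(\mu-N)\frac{(1-\rho)\beta^2}{1+\beta^2}\Big]
=\frac{\mu\rho+2(\mu-N)\beta^2+(2N-\mu)\rho\beta^2}{(1+\beta^2)^2}.$$
The last expression is positive. For $z\le1$ we have $\rho,\beta\le1$, and both $\mu$ and $2(\mu-N)$ are at least $2.7$. Since $1-\gamma=\rho+(1-\rho)\beta^2/(1+\beta^2)$, the middle expression is at least $1.35(1-\gamma)$. ∎

The next lemma is a discrete, weighted analogue of the identity $\|u'-tu\|_2^2=\|u'\|_2^2+\|tu\|_2^2+\|u\|_2^2$ for the creation operator. The condition $\delta\ge0$ gives the last term the favourable sign.

**Lemma 4.2.** *Consider a block with $\lambda=1$ and $\nu=1+\delta\ge1$. Put $x^\sharp(t)=x(t+\delta)+x(t-\delta)$ and $c_0=0.36\,(8/3)^{5-2N}$. Then $\|G\|_*^2\ge\mathcal E'+\mathcal E''$, where*
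$$\mathcal E'=c_0\Big[\nu^{-2N}\|x^\sharp\|_2^2+\frac{2N\delta}{1+2\delta}\|x\|_2^2\Big],\qquad \mathcal E''=\int\Gamma_0(|u|)\,|x(u)|^2\,du,$$
$$\Gamma_0(u)=(1-u)^{-2N}\frac{(1-\rho(z))^2}{1+\beta(z)^2},\qquad z=\frac{1-u}{1+u}.$$
*Furthermore, $\mathcal E'\ge c_0\min(\|x^\sharp\|_2,\|x\|_2)^2$.*

*Proof.* For $|t|<\nu$ write $A=\nu-t$, $B=\nu+t$, $X=x(t+\delta)$, $Y=x(t-\delta)$, and evaluate $\rho,\beta$ at $A/B$. By (4.1), $G(-A)+\rho G(B)=Y+\rho X$. The Cauchy–Schwarz inequality and the identity
$$|Y+\rho X|^2=\rho|X+Y|^2+(1-\rho)(|Y|^2-\rho|X|^2)$$
give
$$\begin{aligned}\frac{|G(-A)|^2}{A^{2N}}+\frac{|G(B)|^2}{B^{2N}}&\ge\frac{|Y+\rho X|^2}{A^{2N}(1+\beta^2)}\\
&=\frac{\beta\,|X+Y|^2}{(AB)^N(1+\beta^2)}+\frac{\gamma(A/B)}{A^{2N}}|Y|^2+\frac{\gamma(B/A)}{B^{2N}}|X|^2 .\end{aligned} \tag{4.2}$$
The integral of the left side over $|t|<\nu$ is $\|G\|_*^2$.

Let $\tau=t/\nu$. By Lemma 4.1 and symmetry in $A,B$, the reciprocal of the coefficient of $|X+Y|^2$ is at most
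$$(AB)^{2\sigma}(A^{2D}+B^{2D})\le\nu^{2N}2^{2D-3}\cdot2(1-\tau^2)(1+3\tau^2)\le\tfrac83\,2^{2N-5}\nu^{2N}\le\nu^{2N}/c_0 .$$
This gives the first term of $\mathcal E'$.

The other two terms of (4.2) integrate to $\int\Gamma_\delta(|u|)|x(u)|^2du$, where
$$\Gamma_\delta(u)=\sum_\pm(1\pm u)^{-2N}\gamma\Big(\frac{1\pm u}{1\mp u+2\delta}\Big).$$
For $\delta=0$ this is the stated $\Gamma_0$. Let $0\le u\le1/3$ and $z=(1-u)/(1+u)$. Both summands increase with $\delta$. In the summand with $1-u$, the argument of $\gamma$ is at most $z/(1+1.5\delta)$. Since $(1+1.5\delta)^{1.35}\ge1+2\delta$, Lemma 4.1 yields
$$\Gamma_\delta(u)-\Gamma_0(u)\ge(1-u)^{-2N}(1-\gamma(z))\,\frac{2\delta}{1+2\delta},\qquad 1-\gamma(z)\ge\frac{z^{2m}+z^{2D}}{1+z^{2D}} .$$
It remains to check that $(1-u)^{-2N}(1-\gamma(z))\ge Nc_0$. If $p=1$, then $1-\gamma(z)\ge z^3$, and
$$(1-u)^{-5}z^3=(1-u)^{-2}(1+u)^{-3}\ge0.9=Nc_0,$$
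the minimum being attained at $u=1/5$. If $p\ge2$, then $1-\gamma(z)\ge z^{2D}/2$ gives the lower bound $0.45\,(4/3)^{5-2N}$. This is at least $Nc_0$, because $2^{2N-5}\ge0.8N$ for $N\ge7/2$.

The last assertion follows from $1-\nu^{-2N}\le\frac{2N}3(1-\nu^{-3})\le\frac{2N\delta}{1+2\delta}$. ∎

For a general block $g_k$, define $\mathcal E'_k,\mathcal E''_k$ by applying the lemma to $g_k(\lambda_k\,\cdot)$ and multiplying by $\lambda_k^{1-2N}$. Then $\mathcal E'_k+\mathcal E''_k\le\|G_k\|_*^2$. By (2.1), $g-G=R^1+R^2+R^3$, where
$$\begin{aligned}
R^1(\xi)&=\sum_{l\ne0}G(\xi-4l\nu),\\
R^2(\xi)&=\sum_{l\ne0}\ \sum_{j=4l\pm1}\big[x(\xi-j\lambda)-x(\xi-j\lambda-4l\delta)\big],\\
R^3(\xi)&=-\sum_{l\in\mathbb Z}(rx)(\xi-2l\lambda).
\end{aligned}$$
In computations for a single block we take $\lambda=1$.

*The first remainder.* The sum of the terms with indices $\pm l$ has squared norm at most $[(3l-1)^{-5}+(3l+1)^{-5}]\,\|G\|_*^2$. It is supported in $(4l-\frac43)\nu_k\le|\xi|\le(4l+\frac43)\nu_k$, and these sets do not overlap for different $k$. The square roots of the bracket for $l=1,2,3$ are below $0.1796$, $0.0195$, $0.0064$. The remaining ones sum to less than $\sqrt2\int_{3.5}^\infty(3t-1)^{-5/2}dt<0.011$. Hence
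$$\Big\|\sum_kR^1_k\Big\|_*\le0.22\,\Big(\sum_k\|G_k\|_*^2\Big)^{1/2}. \tag{4.3}$$

*The second remainder.* Put
$$\omega_j=(j-\tfrac13)^{-5}+(j+\tfrac13)^{-5},\qquad U_l=4l^2(\omega_{4l-1}+\omega_{4l+1}).$$
For $M=1,2,4,\dots$, let $R^{2,M}$ collect the terms with $M\le|l|<2M$. We claim that
$$\|R^{2,M}\|_*^2\le\frac{\mathcal E'}{0.36}\sum_{M\le l<2M}U_l. \tag{4.4}$$

Suppose first that $\delta\le1/(6M-3)$. For $l\ge1$, the function $d_l=x-x(\cdot-4l\delta)$ is an alternating sum of $2l$ translates of $x^\sharp$. Therefore
$$\|d_l\|_2\le2l\min(\|x^\sharp\|_2,\|x\|_2)\le2l(\mathcal E'/c_0)^{1/2}.$$
Now $R^{2,M}$ is the sum of the functions
$$F_j(\xi)=d_l(\xi-j)-d_l(\xi+j+4l\delta),\qquad j=4l\pm1,\quad M\le l<2M.$$
Their supports lie in $j-\frac13\le|\xi|\le j+\frac13+4l\delta$, and do not overlap since $4l\delta\le4/3$. By convexity on the interval $[-\frac13,\frac13+4l\delta]$,
$$\|F_j\|_*^2=\int|d_l(u)|^2\big[(j+u)^{-2N}+(j+4l\delta-u)^{-2N}\big]du\le(8/3)^{5-2N}\omega_j\|d_l\|_2^2 .$$
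Summation gives (4.4).

Suppose next that $\delta>1/(6M-3)$. Then $2N\delta/(1+2\delta)\ge5/(6M-1)\ge M^{-2}$, so $c_0\|x\|_2^2\le M^2\mathcal E'$. The translates $x(\xi\mp j)$ occurring in $R^{2,M}$ have disjoint supports, and their sum has squared norm at most
$$(8/3)^{5-2N}\|x\|_2^2\sum_{M\le l<2M}(\omega_{4l-1}+\omega_{4l+1}).$$
The same holds for the translates centred at $\pm(j+4l\delta)$. The triangle inequality again gives (4.4).

For fixed $M$, the functions $R_k^{2,M}$ are supported in the non-overlapping sets $(4M-\frac43)\lambda_k\le|\xi|\le(4M-\frac43)\lambda_{k+1}$. We have $U_1^{1/2}<0.2053$. By convexity $l^3U_l$ decreases, and $8U_2<0.0202$. Also, $\sum_{M\le l<2M}l^{-3}$ is divided by at least $4$ when $M$ doubles. Thus
$$\sum_M\Big(\sum_{M\le l<2M}U_l\Big)^{1/2}<0.2053+2\sqrt{0.0202\,(\tfrac18+\tfrac1{27})}<0.32,$$
and so
$$\Big\|\sum_kR^2_k\Big\|_*\le0.534\,\Big(\sum_k\mathcal E'_k\Big)^{1/2}. \tag{4.5}$$

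*The third remainder.* The function $r$ is even. For $0<u\le1/3$ and $z=(1-u)/(1+u)$,
$$r(u)\le u^{2m}\sum_{j\text{ odd}}(j+u)^{-2m}=\Big(\frac u{1-u}\Big)^{2m}\Theta(1-u)(1+\rho(z)).$$
Since $\Theta(1-u)^2\le\Theta(1)^2\le(\pi^4/96)^2<1.03$, Lemma 4.1 gives
$$\frac{r(u)^2u^{-2N}}{\Gamma_0(u)}\le\Psi(u):=1.03\Big(\frac u{1-u}\Big)^3(1+z^{2.7})\Big(\frac{1+z^{3.85}}{1-z^{3.85}}\Big)^2 .$$
With $u=\tanh\alpha$,
$$\frac{\Psi(u)}u=1.03\,(1-u)^{-0.3}\big[(1-u)^{-2.7}+(1+u)^{-2.7}\big]\Big(\frac{\tanh\alpha}{\tanh(3.85\alpha)}\Big)^2,$$
which is a product of increasing functions. Direct evaluation gives $\Psi(1/3)<0.197$ and $\Psi(1/6)<0.036$. As $\lambda_{k+1}\ge2\lambda_k$, for every $\xi\ne0$ we obtain
$$\sum_{k:\ |\xi|\le\lambda_k/3}\Psi(|\xi|/\lambda_k)\le\Psi(1/3)+2\Psi(1/6)<0.519^2 .$$
By the Cauchy–Schwarz inequality in $k$, the terms with $l=0$ contribute at most $0.519(\sum_k\mathcal E''_k)^{1/2}$.

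For $l\ge1$, the sum of the terms with indices $\pm l$ has squared norm at most $2\cdot0.197\,(6l-1)^{-5}\mathcal E''_k$. Its supports for different $k$ are disjoint. Since $\sum_{l\ge1}(6l-1)^{-5/2}<0.023$, these terms contribute at most $0.015(\sum_k\mathcal E''_k)^{1/2}$. Hence
$$\Big\|\sum_kR^3_k\Big\|_*\le0.534\,\Big(\sum_k\mathcal E''_k\Big)^{1/2}. \tag{4.6}$$

Adding (4.3), (4.5) and (4.6) proves (2.3), because $0.22+0.534\sqrt2<0.98$.

For (2.4) with $j<k$, only the term $l=0$ of $R^3_k$ meets $Z_j$. There $|\xi|/\lambda_k\le2^{j-k+1}$, and we use $\Psi(u)\le0.6u$. For $j>k$, a term of index $l\ne0$ in any remainder vanishes for $|\xi|>6|l|\nu_k$. So only indices $|l|\ge2^{j-k}/9$ matter, and the corresponding tails of the three numerical series are $O(2^{k-j})$. The case $j=k$ follows from (2.3). ∎

### 4.2. Proof of Lemma 2.5

We seek $\xi^m\hat\kappa=|\xi|^{2N}\Omega$ with $\Omega$ real. By (4.1), the required orthogonality holds if
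$$\Omega(\lambda+u)=-\Omega(-\lambda+u)\quad(|u|<\lambda/3),\qquad \Omega(\nu+t)=\rho\Big(\frac{\nu-t}{\nu+t}\Big)\Omega(-\nu+t)\quad(|t|<\nu/3).$$
Join two points of $Z_k$ if they occur in one of these equations. Each point has at most one edge of each kind. Along a path, successive positive vertices move by $2\delta$ in a fixed direction. So every component is a finite path with $O(\nu/\delta)$ vertices, and any value at one vertex extends uniquely to a solution on that path.

Choose an open interval $I\subset(\frac23\lambda,\frac43\lambda)$, of length at least $\min(\delta,\lambda)/6$, containing no point congruent modulo $2\delta$ to $\frac23\lambda$, $\frac43\lambda$, $\frac23\nu$ or $\frac43\nu$. The paths through the points of $I$ are translates of one another, and they fill finitely many disjoint translates of $I$. Divide $I$ into $J_k$ equal parts. On each part take an affine copy of a fixed smooth bump, extend it along the paths, and normalise. This gives the $\kappa_{k,j}$.

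If the ratios lie in $[a,a^2]$, the paths have bounded length and the widths of the bumps are bounded below. On each translate, $\hat\kappa_{k,j}$ is a constant multiple of the bump, times $|\xi|^{2N-m}$, times boundedly many factors $\rho^{\pm1}$ evaluated in $(1/2,2)$. Hence $\|\hat\kappa_{k,j}''\|_2\le C\|\hat\kappa_{k,j}\|_2$. The normalisation gives $\|\hat\kappa_{k,j}\|_2\asymp\lambda_k^\sigma$. ∎

### 4.3. Proof of Theorem 2.1

After a dilation, (i)⇒(ii) is the dyadic characterisation recalled in the introduction. It remains to prove the last assertion, which also gives (ii)⇒(i). We include a logarithmic weight, which will be needed for Theorem 2.2.

Let $\vartheta$ equal $\vartheta_j=(j+j_0)^{-2}$ on $Z_j$ and vanish off $\bigcup_jZ_j$, where $j_0\ge1$. On this union,
$$\vartheta\sum_k(g_k-G_k)=\sum_k\vartheta_k(g_k-G_k)+\sum_{d\ne0}\ \sum_{k:\,k+d\ge0}(\vartheta_{k+d}-\vartheta_k)\mathbb 1_{Z_{k+d}}(g_k-G_k).$$
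Apply (2.3) to the blocks $\vartheta_kg_k$. In the second sum, use (2.4), disjointness of supports for fixed $d$, and the bound $|\vartheta_{k+d}/\vartheta_k-1|\le3d^2/j_0$. For a sufficiently large $j_0$, now fixed, we get
$$\Big\|\vartheta\sum_k(g_k-G_k)\Big\|_*\le0.99\Big(\sum_k\vartheta_k^2\|G_k\|_*^2\Big)^{1/2}.$$

Let $\mathcal H\subset H^\sigma$ be the Hilbert space of functions with $\hat u=0$ off $\bigcup_jZ_j$ and
$$\|u\|_{\mathcal H}^2=\sum_j\vartheta_j^{-2}\int_{Z_j}|\hat u|^2|\xi|^{2\sigma}d\xi<\infty .$$
The functional $\langle\cdot,w\rangle$ on $\mathcal H$ has norm $\|w\|_{\mathcal H^*}=\|\vartheta\xi^m\hat w\|_*$. By the last inequality and the orthogonality in Lemma 2.5, all finite sums with $w_k\in W_{h_k}$ satisfy
$$\Big\|\sum_kw_k+\sum_{k,j}t_{k,j}\kappa_{k,j}\Big\|_{\mathcal H^*}\ge0.01\Big(\sum_k\vartheta_k^2\Big[\|G_k\|_*^2+\sum_j|t_{k,j}|^2\Big]\Big)^{1/2}. \tag{4.7}$$

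Suppose that (i) fails, so that $\delta_k>0$ for infinitely many $k\ge1$. Take $\sigma=s$. Since $\sum_k k^{-6}\vartheta_k^{-2}<\infty$, inequality (4.7) and the Hahn–Banach theorem give $f\in\mathcal H$ that is orthogonal to every $W_{h_k}$ and satisfies $\langle f,\kappa_{k,1}\rangle=k^{-3}$ for these $k$. If $f$ belonged to $H^{s+\eta}$ for some $\eta>0$, we would have $|\langle f,\kappa_{k,1}\rangle|\le C\lambda_k^{-\eta}\le C'2^{-k\eta}$, a contradiction. Thus $s^*(f)=s$. The real and imaginary parts of $f$ are both invisible, and one of them has smoothness $s$. ∎

### 4.4. Proof of Theorem 2.2

Choose $a\in(2,3]$ with $h_k/h_{k+1}\ge a$ for all $k$. Inserting further scales only strengthens invisibility, so we may assume that all ratios lie in $[a,a^2]$. We use the space $\mathcal H$ with $\sigma=\max(s,1/2)$. Since $\int\vartheta^2|\xi|^{-2\sigma}d\xi<\infty$, its elements are continuous and $\|u\|_\infty\le C\|u\|_{\mathcal H}$.

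Let $\psi$ be the Chui–Wang wavelet [CW]. It is real, is supported in $[0,2m-1]$ and has $m$ vanishing moments. Its integer translates form a Riesz basis of $W_1$, and $|\hat\psi(\xi)|\asymp|\sin(\xi/4)|^{2m}|\xi|^{-m}$. Put $\psi_{k,l}=h_k^{-1/2}\psi(\cdot/h_k-l)$ and $I_{k,l}=h_k[l,l+2m-1]$.

*Step 1: prescribing coefficients.* The quotients $\delta_k/\lambda_k$ are now bounded above and below. For a block rescaled to $\lambda=1$, Lemma 4.2 gives $\|x\|_2\le C\|G\|_*$. The definition of $G$ then gives $\|y_\pm\|_2\le C\|G\|_*$. These quantities control the $L^2$ norms of the corresponding parts of $w_k$ and $w_{k+1}$, so
$$\sum_{k\ge0}\vartheta_k^2\|G_k\|_*^2\ge c\sum_{k\ge1}k^{-4}h_k^{2\sigma}\|w_k\|_2^2 .$$
Define
$$Tu=\Big(\big(k^2h_k^{-\sigma}\langle u,\psi_{k,l}\rangle\big)_{k\ge1,\,l\in\mathbb Z},\ \big(k^2\langle u,\kappa_{k,j}\rangle\big)_{k\ge1,\,j\le J_k}\Big).$$
By (4.7), the vectors representing these functionals in $\mathcal H$ satisfy a lower Riesz bound. Hence the map sending their finite linear combinations to the coefficients extends to a bounded operator $\mathcal H\to\ell^2$. Its adjoint $S$ satisfies $TS=I$.

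*Step 2: a positive invisible function.* Let $\chi(t)=(1+\varepsilon^2t^2)^{-1}$, where $0<\varepsilon\le1$, and put $\varrho_{k,l}=\chi/\chi(h_kl)-1$. On $I_{k,l}$ we have $|\varrho_{k,l}|\le C\varepsilon h_k$, and the derivatives of $\varrho_{k,l}$ of orders $1,\dots,m$ are $O(\varepsilon)$.

Let $i=\lfloor\sigma\rfloor$. For $u\in\mathcal H$, let $q$ be its Taylor polynomial of degree $i-1$ at $h_kl$, with $q=0$ if $i=0$. The vanishing moments and Taylor's formula give
$$|\langle\varrho_{k,l}u,\psi_{k,l}\rangle|\le C\|\varrho_{k,l}(u-q)\|_{L^2(I_{k,l})}+Ch_k^{i+1}\|(\varrho_{k,l}q)^{(i+1)}\|_{L^2(I_{k,l})}\le C\varepsilon h_k^{i+1}\|u\|_{H^i(I_{k,l})}.$$
Since $i+1>\sigma$, the operator $Eu=\big((k^2h_k^{-\sigma}\langle\varrho_{k,l}u,\psi_{k,l}\rangle)_{k,l},\,0\big)$ maps $\mathcal H$ to $\ell^2$ with norm $O(\varepsilon)$. For small $\varepsilon$, the operator $S'=S(I+ES)^{-1}$ is a right inverse of $T+E$ with $\|S'\|\le2\|S\|$.

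The wavelet coordinates of $(T+E)u$ are $k^2h_k^{-\sigma}\langle\chi u,\psi_{k,l}\rangle/\chi(h_kl)$. Also,
$$|\langle\chi,\psi_{k,l}\rangle|/\chi(h_kl)\le Ch_k^m\|\chi^{(m)}/\chi\|_{L^2(I_{k,l})},\qquad\|\chi^{(m)}/\chi\|_2=C\varepsilon^{m-1/2}.$$
So the sequence $d=\big((-k^2h_k^{-\sigma}\langle\chi,\psi_{k,l}\rangle/\chi(h_kl))_{k,l},\,0\big)$ has norm $O(\varepsilon)$. Put $u_0=\operatorname{Re}S'd$. Then $\chi(1+u_0)$ is invisible. We fix $\varepsilon$ so small that $\|u_0\|_\infty\le1/4$.

*Step 3: prescribing the smoothness.* Let $\mathcal N$ be the Banach space of bounded continuous $v$ such that $\chi v$ is invisible and belongs to $H^s$, with norm $\|v\|_\infty+\|\chi v\|_{H^s}$. We claim that for each $\eta>0$ the quantity $\|\chi v\|_{H^{s+\eta}}$ is unbounded on the unit ball of $\mathcal N$.

Let $v_{k,j}$ be the image under $S'$ of the coordinate vector belonging to $\kappa_{k,j}$. These functions form a bounded subset of $\mathcal N$. For $J\le J_k$ and any common choice of signs, put $v=\sum_{j\le J}\pm v_{k,j}$ and $\kappa=\sum_{j\le J}\pm\kappa_{k,j}$. Then $\langle\chi v,\kappa/\chi\rangle=Jk^{-2}$. The Fourier transform of $\kappa/\chi$ is $\hat\kappa-\varepsilon^2\hat\kappa''$. It is supported in $Z_k$ and, by (2.5), has norm at most $CJ^{1/2}\lambda_k^\sigma$. Therefore
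$$\|\chi v\|_{H^{s+\eta}}\ge ck^{-2}J^{1/2}\lambda_k^{s+\eta-\sigma}. \tag{4.8}$$
If $s\ge1/2$, the choice $J=1$ proves the claim.

If $s<1/2$, then $\sigma=1/2$. Take $J=J_k$ and independent random signs. Let $\Pi_i$ be the Fourier projection onto $Z_i$. The functional $u\mapsto\Pi_iu(t)$ has norm at most $C\vartheta_i$ on $\mathcal H$. Since $S'$ is bounded,
$$\sum_j|\Pi_iv_{k,j}(t)|^2\le C\vartheta_i^2,\qquad\sum_j\|\Pi_iv_{k,j}\|_2^2\le CJ_k\vartheta_i^2/\lambda_i .$$
For $q=1/s>2$, Khintchine's inequality gives $\mathbb E\|\Pi_iv\|_q^q\le C\vartheta_i^qJ_k/\lambda_i$. Nikolskii's inequality $\|\Pi_iv\|_\infty\le C\lambda_i^{1/q}\|\Pi_iv\|_q$ and summation in $i$ then give $\mathbb E\|v\|_\infty\le C\lambda_k^s$. Choose signs for which $\|v\|_\infty\le C\lambda_k^s$.

If the claim were false, we would have $\|\chi v\|_{H^{s+\eta}}\le C(\|v\|_\infty+\|\chi v\|_{H^s})$ on $\mathcal N$. Interpolating between $L^2$ and $H^{s+\eta}$, and using $\|\chi v\|_2\le C\|v\|_\infty$, we could absorb the last term. This would give $\|\chi v\|_{H^{s+\eta}}\le C\lambda_k^s$, contradicting (4.8) for large $k$. The claim is proved.

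The sets $\{v\in\mathcal N:\|\chi v\|_{H^{s+1/i}}\le j\}$, for integers $i,j\ge1$, are closed, convex and symmetric. By the claim, they have empty interior. Baire's theorem gives $v\in\mathcal N$ with $s^*(\chi v)=s$. Passing to a multiple of its real or imaginary part, we may assume that $v$ is real and $\|v\|_\infty\le1/4$.

Both functions $\chi(1+u_0\pm v)$ are continuous and invisible, belong to $H^s$, and lie between $\chi/2$ and $3\chi/2$. Their difference has smoothness $s$, so at least one of them has smoothness $s$. Dividing it by its integral gives the required density. ∎

### 4.5. Proof of Corollary 2.3

By [MJ, Lemma 5.1], $\mathbb E\|f_{h,n}-P_hf\|_2^2\le C/(nh)$. Since $\|Q_{h_k}f\|_2=O(h_k^{p+1})$ (here it is zero),
$$\mathbb E\|f_{h_k/2,n(h_k/2)}-f_{h_k,n(h_k)}\|_2^2\le Ch_k^{2p+1}.$$
For $\eta>0$ and $h_k<1$, Markov's inequality gives $\mathbb P(\hat s_k\le p+\frac12-\eta)\le Ch_k^{2\eta}$. These probabilities are summable, and the Borel–Cantelli lemma completes the proof. ∎

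### 4.6. Proof of Theorem 3.1

The Jackson inequality $\|f-P_hf\|_2\le Ch^t\|f\|_{H^t}$, $0\le t\le m$, shows that the right side of (1.1) is at least $s^*(f)$.

For the reverse inequality, the Riesz basis property of $\psi$ gives
$$\|Q_hf\|_2^2\asymp\int_{-\pi/h}^{\pi/h}\Big|\sum_l\hat f(\xi+2\pi l/h)\,\overline{\hat\psi(h\xi+2\pi l)}\Big|^2d\xi. \tag{4.9}$$
Put $R_k=\pi/h_k$ and $\Phi(R)=\int_{|\xi|<R}\xi^{2m}|\hat f|^2d\xi$. We separate the term $l=0$, for which $|\hat\psi(h\xi)|\asymp|h\xi|^m$, and apply the Cauchy–Schwarz inequality to the others. This gives
$$\Phi(R_k)\le C_1R_k^{2m}\Big(\|Q_{h_k}f\|_2^2+\int_{|\xi|>R_k}|\hat f|^2d\xi\Big), \tag{4.10}$$
where $C_1$ depends only on $p$.

Let $\varepsilon=c_p/\log\Lambda$ and $s^*(f)=m-\alpha$, where $0<\alpha<\varepsilon$. Then $\limsup_{R\to\infty}\log\Phi(R)/\log R=2\alpha$. We select scales by the usual device of Pólya peaks. Fix $\alpha'\in(0,\alpha)$. Since the ratios are bounded, there are arbitrarily large $i$ with $\Phi(R_i)\ge R_i^{2\alpha'}$. Let $k\ge i$ maximise $\Phi(R_k)R_k^{-2\varepsilon}$. Then
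$$\Phi(R_k)\ge R_k^{2\alpha'},\qquad\Phi(tR_k)\le(\Lambda t)^{2\varepsilon}\Phi(R_k)\quad(t\ge1).$$
Consequently,
$$R_k^{2m}\int_{|\xi|>R_k}|\hat f|^2d\xi=2m\int_1^\infty\frac{\Phi(tR_k)-\Phi(R_k)}{t^{2m+1}}\,dt\le\Big(\frac{m\Lambda^{2\varepsilon}}{m-\varepsilon}-1\Big)\Phi(R_k).$$
For sufficiently small $c_p$, the factor in parentheses is at most $1/(2C_1)$. Then (4.10) gives $\|Q_{h_k}f\|_2\ge ch_k^{m-\alpha'}$ for infinitely many $k$. Letting $\alpha'\uparrow\alpha$ proves (1.1). ∎
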